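\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ch}{\mathsf{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\title{Greedy versus Unrolled Learning to Optimize:\\ A Sharp Fourth-Power Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy learning to optimize, proposed by Fahy, Golbabaee and Ehrhardt, trains the preconditioners of a gradient or heavy-ball method one iteration at a time and so avoids unrolling. We determine how much speed this can cost. Consider a class of functions whose Hessians fill a convex set of positive definite matrices, and let $\kappa$ be its condition number under the best fixed preconditioner. If some learned optimizer with differentiable updates converges on the class with time constant $\tau\geq 1$, then greedy training with a rich enough parametrization has time constant $O(\tau^4)$, in every dimension. The exponent four is attained, because iteration-dependent preconditioners can accelerate beyond $\sqrt\kappa$. On a class of regularized deconvolution problems, in dimension polynomial in $\kappa$, gradient descent with a predetermined sequence of convolutions and no momentum has time constant $O(\kappa^{1/4})$. On the same class, Nesterov's method, conjugate gradients and L-BFGS need order $\kappa^{1/2}$ with every fixed preconditioner, and greedy training needs order $\kappa$, even with momentum and full matrices.
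\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}
\min_{x\in\R^n} f(x),
\end{equation}
where $f$ is smooth and strongly convex and belongs to a class $\cF$ that is known in advance. In imaging, a typical member of $\cF$ has the form $f(x)=\frac12\|Ax-y\|^2+\cS(x)$, with a forward operator $A$, an observation $y$ and a regularizer $\cS$. Learning to optimize (L2O) spends offline effort on an algorithm for $\cF$, so that each later problem is solved in few iterations.

\paragraph{Learned preconditioners} Fahy, Golbabaee and Ehrhardt \cite{FGE} learn matrices $G_t$ and $H_t$ in the iteration
\begin{equation}\label{eq:hb}
x^{t+1}=x^t-G_t\nabla f(x^t)+H_t(x^t-x^{t-1}),\qquad x^{-1}=x^0 .
\end{equation}
The pair $(G_t,H_t)$ is drawn from a linear space $\mathcal G$, the parametrization. Their four examples are scalar, pointwise, convolutional and full matrices, each with or without momentum. The matrices may be indefinite and may change at every iteration, but they are the same for all $f$.

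\paragraph{Unrolled and greedy training} Unrolling \cite{Monga} optimizes all the matrices jointly, which is a nonconvex problem with large memory requirements. The greedy method of \cite{FGE} takes training functions $f_1,\dots,f_N$ with current iterates $x_k^t$ and chooses
\begin{equation}\label{eq:greedy}
(G_t,H_t)\in\operatorname*{arg\,min}_{(G,H)\in\mathcal G}\ \frac1N\sum_{k=1}^N f_k\bigl(x_k^t-G\nabla f_k(x_k^t)+H(x_k^t-x_k^{t-1})\bigr).
\end{equation}
This is a convex problem. We omit the optional penalty on the parameters, as do most of the experiments in \cite{FGE}. In those experiments, learned convolutions outperform Nesterov's accelerated gradient method (NAG) and L-BFGS, whereas the theory compares them only with gradient descent.

Two questions are left open. How far can greedy training fall behind the best learned optimizer? Can a learned sequence of preconditioners do anything that one well-chosen preconditioner with momentum cannot? The classical gap between $\kappa$ and $\sqrt\kappa$ suggests that the answers are ``quadratically'' and ``no''. We show that both guesses are wrong and give the sharp answers.

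\subsection{Existing works}

Greedy training has been extended to constrained stochastic methods \cite{PET} and to alternating minimization \cite{Hausner}, and \cite{SS} trains scalar parameters with a short lookahead. The linear rates in \cite{FGE,PET} come from comparison with a gradient step. Wu et al.\ \cite{Wu} observe that greedy scalar step sizes and momenta are optimal on a deterministic quadratic, where they reproduce conjugate gradients (CG), and show that noise destroys this optimality. Kuruzov, Dorofeev and Gasnikov \cite{KDG} prove that the same rule can need order $\kappa$ iterations on a nonquadratic function. We know of no earlier comparison of \eqref{eq:greedy} with the best sequence of matrices.

Work on choosing preconditioners takes the best fixed one as its benchmark \cite{Qu,Kunstner,Gao}. Varying a scalar step size gives the rate $\sqrt\kappa$ on quadratics \cite{Young} and partial acceleration on general functions \cite{AP,LY}. Gaps in the spectrum allow more \cite{Cyclic,Kelner}. All of these scalar schemes stay in a Krylov space on quadratics, so they cannot beat CG there. Arjevani, Shalev-Shwartz and Shamir \cite{ASS} obtain higher roots of the condition number when the Hessian is known, but a single preconditioner then solves the problem in one step. Arjevani and Shamir \cite{AS} prove that predetermined matrix coefficients cannot beat $\sqrt{L/\mu}$ on the class of all $L$-smooth, $\mu$-strongly convex functions.

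We borrow several ideas. Lemma~\ref{lem:diam} adapts the polynomial argument of \cite{AS}. The ordering of Chebyshev steps in Lemma~\ref{lem:cheb} is of the type introduced by Lebedev and Finogenov \cite{LF}; see also \cite{AGZ}. Using randomness to average out an unwanted interaction is familiar from quantum control \cite{VK}. Section~\ref{sec:fixed} uses the potential theory of Krylov methods \cite{DTT} and Greenbaum's worst starting vector \cite{Greenbaum}. The three-cycle of orthogonal gradients in Section~\ref{sec:greedy} appears, for scalar parameters, in \cite[Lemma 4.5]{KDG}.

\subsection{Contributions and Outline}

Let $\kappa$ be the condition number of a class under its best fixed preconditioner, and suppose that the Hessians of the class fill a convex set.
\begin{itemize}
\item If any learned method has time constant $\tau$ on the class, then $\kappa\leq(1+4\tau)^4$, and greedy training has time constant at most $(1+4\tau)^4$. The competing method may be nonlinear and may have unlimited memory: Section~\ref{sec:bound}.
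\item This law is sharp up to absolute constants. On one class of deconvolution problems, the best learned method, the best method with a fixed preconditioner and greedy training have time constants of order $\kappa^{1/4}$, $\kappa^{1/2}$ and $\kappa$: Section~\ref{sec:sharp}.
\item The rate $\kappa^{1/4}$, which is the main construction, needs only convolutions and no momentum. One sequence of kernels acts as Chebyshev's method on every frequency and, at the same time, as NAG on every pixel: Section~\ref{sec:conv}.
\item The lower bound $\kappa^{1/2}$ holds for every positive definite preconditioner and for adaptive coefficients. The lower bound $\kappa$ holds for all the parametrizations of \cite{FGE}: Section~\ref{sec:lower}.
\end{itemize}

\section{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_Q^2=\langle x,Qx\rangle$, and $\|X\|_{\max}$ for the largest absolute entry of a matrix. The orthogonal projection onto a subspace $V$ is $\Pi_V$. The minimizer and minimum of $f$ are $x^*$ and $f^*$.

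Coordinates are indexed by $\mathbb Z_n$ and called pixels. A \emph{convolution} is a real symmetric circulant matrix $X$. It is determined by its real, even symbol $\widehat X$ through $X_{ab}=\frac1n\sum_j\widehat X(j)\cos(2\pi j(a-b)/n)$. All its rows and columns have the same length, and therefore
\begin{equation}\label{eq:conv}
\|X\|_{\max}\leq\frac1n\sum_j|\widehat X(j)|,\qquad
\max\left\{\frac{\|Xx\|_\infty}{\|x\|},\frac{\|Xx\|}{\|x\|_1}\right\}\leq\Bigl(\frac1n\sum_j\widehat X(j)^2\Bigr)^{1/2}.
\end{equation}
A \emph{pixel block} is a coordinate axis. A \emph{Fourier block} is the span of the cosine and sine vectors of one frequency. It has dimension one or two, and the projection onto it is a convolution.

Let $\cP_T$ be the set of real polynomials $q$ of degree at most $T$ with $q(0)=1$, and let $\Ch_m$ be the Chebyshev polynomial of degree $m$. We use three classical facts \cite{Cheney}. First, for $q\in\cP_T$ and $\Delta>1$,
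\begin{equation}\label{eq:chebbound}
\max_{[1,\Delta]}|q|\geq\Bigl(\frac{\sqrt\Delta-1}{\sqrt\Delta+1}\Bigr)^T .
\end{equation}
Second, Markov's inequality states that $\max_{[0,1]}|q'|\leq2(\deg q)^2\max_{[0,1]}|q|$ for every polynomial $q$. Third, by the alternation theorem, an infinite compact set $\Sigma\subset(0,\infty)$ can be replaced by $T+1$ of its points without changing $\min_{q\in\cP_T}\max_\Sigma|q|$.

We also use the one-step estimate for NAG \cite[Chapter 4]{AST}. Let $h$ be $K$-smooth and $1$-strongly convex with minimum $h(0)=0$, and let $\theta=K^{-1/2}$. For any $u,v$, put
\begin{equation}\label{eq:nag}
x=\frac{u+\theta v}{1+\theta},\qquad u^+=x-\frac1K\nabla h(x),\qquad v^+=(1-\theta)v+\theta\bigl(x-\nabla h(x)\bigr).
\end{equation}
Then
\begin{equation}\label{eq:nagpot}
2h(u^+)+\|v^+\|^2\leq(1-\theta)\bigl(2h(u)+\|v\|^2\bigr).
\end{equation}

\section{The price of greedy training}\label{sec:bound}

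In this section we specify the classes and methods to be compared, and then prove the fourth-power bound.

\subsection{Classes and methods}

\begin{definition}
Let $\cQ$ be a compact convex set of symmetric positive definite matrices. A class $\cF$ has \emph{Hessian set} $\cQ$ if it contains all quadratics with Hessian in $\cQ$, and every $f\in\cF$ has a Lipschitz gradient with $\nabla^2f(x)\in\cQ$ for almost every $x$. Its \emph{condition number} $\kappa$ is the least number for which some $P\succ0$ satisfies $P^{-1}\preceq Q\preceq\kappa P^{-1}$ for all $Q\in\cQ$.
\end{definition}

\begin{definition}\label{def:learned}
A \emph{learned method} is a rule
\[
x^t=\Phi_t\bigl(x^0,\nabla f(x^0),\dots,\nabla f(x^{t-1})\bigr),
\]
where the maps $\Phi_t$ are differentiable, do not depend on $f$, and satisfy $\Phi_t(x,0,\dots,0)=x$. It has \emph{time constant} $\tau>0$ on $\cF$ if, for some $T\geq1$,
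\[
f(x^T)-f^*\leq\ee^{-T/\tau}\bigl(f(x^0)-f^*\bigr)\qquad\text{for all }f\in\cF\text{ and }x^0\in\R^n .
\]
\end{definition}

Every choice of matrices in \eqref{eq:hb} is a learned method, including a global optimum of unrolled training. So is a differentiable recurrent network that does not move when started at a stationary point. Classical methods with adaptive coefficients are covered by the next definition.

\begin{definition}
A \emph{span method with preconditioner $P\succ0$} keeps each query point, and its output, in $x^0$ plus the span of the vectors $P\nabla f(x^s)$ computed so far. The coefficients may depend on $f$ in any way.
\end{definition}

Examples are preconditioned NAG and CG, and BFGS and L-BFGS initialized with multiples of $P$. On $f=\frac12\|x\|_Q^2$, the output after $T$ gradients is $q(PQ)x^0$ for some $q\in\cP_T$.

\subsection{The fourth-power bound}

A fast learned method forces any two Hessians of the class to be comparable.

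\begin{lemma}\label{lem:diam}
Let $\cF$ have Hessian set $\cQ$, and let $\Delta$ be the least number with $Q\preceq\Delta Q'$ for all $Q,Q'\in\cQ$. If a learned method has time constant $\tau$ on $\cF$, then $\Delta\leq(1+4\tau)^2$.
\end{lemma}

\begin{proof}
We may assume $\Delta>1$. By compactness there are $Q_1,Q_2\in\cQ$ and $v\neq0$ with $Q_2v=\Delta Q_1v$. Put
\[
Q(\lambda)=Q_1+\frac{\lambda-1}{\Delta-1}(Q_2-Q_1).
\]
Then $Q(\lambda)v=\lambda Q_1v$ for all $\lambda$, and $Q(\lambda)\in\cQ$ for $\lambda\in[1,\Delta]$.

Run the method on $\frac12\langle x,Q(\lambda)x\rangle$ from $x^0=\varepsilon v$. For $\varepsilon=0$ all iterates vanish. Hence the derivative $v_t(\lambda)$ of $x^t$ at $\varepsilon=0$ satisfies
\[
v_t(\lambda)=v+\sum_{s<t}B_{t,s}Q(\lambda)v_s(\lambda),
\]
where the $B_{t,s}$ are partial derivatives of $\Phi_t$ at the origin. Thus $v_t$ is a polynomial in $\lambda$ of degree at most $t$. Moreover $v_t(0)=v$, because $Q(0)v=0$. It follows that $q(\lambda)=\langle Q_1v,v_T(\lambda)\rangle/\langle Q_1v,v\rangle$ belongs to $\cP_T$. For $\lambda\in[1,\Delta]$,
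\[
|q(\lambda)|=\frac{|\langle Q(\lambda)v,v_T(\lambda)\rangle|}{\langle Q(\lambda)v,v\rangle}\leq\frac{\|v_T(\lambda)\|_{Q(\lambda)}}{\|v\|_{Q(\lambda)}}\leq\ee^{-T/(2\tau)},
\]
where the last step is the assumed guarantee as $\varepsilon\to0$. Now \eqref{eq:chebbound} gives $\sqrt\Delta\leq1+2/(\ee^{1/(2\tau)}-1)\leq1+4\tau$.
\end{proof}

For a training set, let $F_t=\frac1N\sum_k(f_k(x_k^t)-f_k^*)$ denote the mean gap at iteration $t$.

\begin{theorem}[Fourth-power bound]\label{thm:bound}
Let $\cF$ have Hessian set $\cQ$, and suppose that some learned method has time constant $\tau$ on $\cF$. Then $\kappa\leq(1+4\tau)^4$. Moreover, for any $Q_0\in\cQ$ the following hold.
\begin{enumerate}
\item[(i)] If $\mathcal G$ contains $(Q_0^{-1},0)$, then greedy training \eqref{eq:greedy} satisfies $F_t\leq\ee^{-t/(1+4\tau)^4}F_0$ on every training set in $\cF$.
\item[(ii)] After $t$ steps on any $f\in\cF$, NAG with preconditioner $Q_0^{-1}$ has reduced the gap by a factor $2\ee^{-t/(1+4\tau)^2}$ or better.
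\end{enumerate}
\end{theorem}

\begin{proof}
We have $\Delta^{-1}Q_0\preceq Q\preceq\Delta Q_0$ for all $Q\in\cQ$, so $\kappa\leq\Delta^2$. Every $f\in\cF$ is therefore $\Delta$-smooth and $\Delta^{-1}$-strongly convex in the norm $\|\cdot\|_{Q_0}$. The admissible pair $(\Delta^{-1}Q_0^{-1},0)$ multiplies each gap by at most $1-\Delta^{-2}$, and the greedy pair does at least as well on the mean. This gives $F_{t+1}\leq(1-\Delta^{-2})F_t$. After a linear change of variables, \eqref{eq:nagpot} with $K=\Delta^2$ gives the factor $2(1-\Delta^{-1})^t$ for NAG. Lemma~\ref{lem:diam} completes the proof.
\end{proof}

Full matrices always meet the condition in (i). Convolutions meet it if $\cQ$ is invariant under cyclic shifts, since the average of a Hessian over all shifts is then a convolution in $\cQ$. All the parametrizations of \cite{FGE} meet it if $\cQ$ contains a multiple of $I$.

\begin{remark}[Classes with a largest Hessian]\label{rem:largest}
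If $Q\preceq Q_0$ for all $Q\in\cQ$, the same proof gives $\kappa\leq\Delta$. The exponents $4$ and $2$ then become $2$ and $1$, so no learned method improves the time constant of preconditioned NAG by more than a constant factor. This applies to order intervals $\{Q:Q_-\preceq Q\preceq Q_0\}$, and it explains why the phenomenon below is invisible on the standard classes.
\end{remark}

\begin{remark}[Expected loss]
For the iteration \eqref{eq:hb}, a guarantee in expectation suffices. Draw a quadratic whose Hessian has a density bounded below on $\cQ$, relative to the affine hull of $\cQ$, of dimension $d$. Draw $x^0-x^*$ independently, with a nonsingular second moment. The expected gap given $Q$ is a polynomial of degree at most $2T+1$ in $Q$. It is comparable, uniformly in $T$, to the worst relative gap at $Q$. By Markov's inequality along segments, it is at least half its maximum on a copy of $\cQ$ scaled by a factor of order $T^{-2}$. The expected and worst gaps thus differ by a factor $O(T^{2d})$. If the expected gap is $O(\ee^{-T/\tau})$ as $T\to\infty$, the conclusions of Theorem~\ref{thm:bound} follow.
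\end{remark}

\section{Sharpness of the bound}\label{sec:sharp}

The step $\kappa\leq\Delta^2$ may look wasteful. We now describe a class on which it loses only a constant factor, as does every other step of the proof. Its problems have a blur that nearly removes a few unknown frequencies, and a regularizer that is stiff on a few unknown pixels.

From here on, $K$ is an integer larger than an absolute constant, and $n\geq K^{1000}$ is even. The large exponents are chosen to keep the estimates simple and have not been optimized.

\begin{definition}\label{def:class}
The class $\cF_K$ consists of the functions
\[
f(x)=\tfrac12\|Ax-y\|^2+\cS(x)+\cE(x),\qquad y\in\R^n,
\]
with the following properties.
\begin{itemize}
\item The matrix $C=A^\top A$ is a convolution with $K^{-1}I\preceq C\preceq I$ and $\tr(I-C)\leq K^5$.
\item The regularizer $\cS$ is convex and $(K-1)$-smooth, with $\sum_{a,b}|\partial_a\partial_b\cS|\leq K^5$ almost everywhere.
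\item The perturbation $\cE$ has a $K^{-150}$-Lipschitz gradient.
\end{itemize}
\end{definition}

For example, $\cS$ may be any convex $(K-1)$-smooth function of any $K^2$ pixels. The Hessian set $\cQ_K$ consists of the sums $C+D+E$ of symmetric matrices with $C$ as above, $0\preceq D\preceq(K-1)I$, $\sum|D_{ab}|\leq K^5$ and $\|E\|\leq K^{-150}$. It is compact and convex and contains $I$. Its condition number satisfies
\begin{equation}\label{eq:kappa}
K^2\leq\kappa\leq2K^2 .
\end{equation}
A scalar preconditioner gives the upper bound. For the lower bound, test $P^{-1}\preceq Q\preceq\kappa P^{-1}$ on the matrices
\begin{equation}\label{eq:extreme}
I-(1-K^{-1})\Pi_V\quad(V\text{ a Fourier block}),\qquad I+(K-1)\Pi_V\quad(V\text{ a pixel block}).
\end{equation}
The first family gives $\tr P^{-1}\leq n/K$, and the second gives $\kappa\tr P^{-1}\geq nK$.

\begin{theorem}[Three rates on one class]\label{thm:main}
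The class $\cF_K$ has the following properties.
\begin{enumerate}
\item[(a)] There are convolutions $G_0,\dots,G_{T-1}$, with $T\leq81\sqrt K\log K$, such that the iteration $x^{t+1}=x^t-G_t\nabla f(x^t)$ satisfies
\[
f(x^T)-f^*\leq K^{-1}\bigl(f(x^0)-f^*\bigr)\qquad\text{for all }f\in\cF_K\text{ and }x^0\in\R^n .
\]
\item[(b)] For every $P\succ0$ and $1\leq T<K^2$, there are a quadratic $f\in\cF_K$ and a point $x^0\neq x^*$ on which the output $x$ of every span method with preconditioner $P$ satisfies, after $T$ gradients,
\[
f(x)-f^*\geq\tfrac12\,\ee^{-8T/K}\bigl(f(x^0)-f^*\bigr).
\]
\item[(c)] There is a training set of $4n$ problems in $\cF_K$ on which greedy training, with any parametrization containing $(I,0)$, gives
\[
F_t=(1-7/K^2)^{2t}F_0>0\qquad\text{for all }t\geq0 .
\]
\end{enumerate}
\end{theorem}

The kernels in (a) can be repeated. Together with Theorem~\ref{thm:bound} and \eqref{eq:kappa}, this gives the matching bounds in Table~\ref{tab:rates}. In particular, neither exponent in Theorem~\ref{thm:bound} can be lowered.

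\begin{table}[ht]
\centering
\caption{Worst-case iterations to relative accuracy $\varepsilon$ on $\cF_K$, for $\ee^{-K}\leq\varepsilon\leq1/K$.}\label{tab:rates}
\begin{tabular}{ll}
\hline
\textbf{Method} & \textbf{Iterations}\\
\hline
Best learned method (attained by convolutions) & $\Theta(\kappa^{1/4}\log(1/\varepsilon))$\\
Best span method with the best fixed preconditioner & $\Theta(\kappa^{1/2}\log(1/\varepsilon))$\\
Greedy training, with or without momentum & $\Theta(\kappa\log(1/\varepsilon))$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
Convexity of $\cQ$ is needed in Theorem~\ref{thm:bound}. The three scalar steps $1$, $K$ and $1/K$ solve every quadratic with a Hessian in \eqref{eq:extreme} exactly, although these Hessians have $\kappa=K^2$.
\end{remark}

\section{Acceleration by convolutions}\label{sec:conv}

This section proves Theorem~\ref{thm:main}(a). We first explain the mechanism, then construct the kernels, and finally control the errors.

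\subsection{Motivation: two methods in one iteration}

A convolution gives each frequency its own step size. A frequency with curvature $\lambda\in[1/K,1]$ is damped by the product $\prod_r(1-\alpha_r\lambda)$ of its own steps. A pixel, in contrast, is spread evenly over all frequencies, nearly all of which have $\lambda\approx1$. It responds only to the averages, over frequencies, of the partial products $\prod_{s\leq r<t}(1-\alpha_r)$.

An average of products need not be a product of averages. Over $\ell$ iterations there are about $\ell^2/2$ such averages, which is the number of coefficients of a first-order method with full memory. We show that they can all be prescribed while every single frequency follows Chebyshev's method, apart from at most four steps. We prescribe the coefficients of NAG. The curvature ranges $[1/K,1]$ and $[1,K]$ are then treated simultaneously, each with time constant of order $\sqrt K$.

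\subsection{Step sizes with prescribed averages}

Let $m$ be the power of two in $[\sqrt K,2\sqrt K)$, and let $B=m^{12}$. The next lemma is proved in Appendix~\ref{app:cheb}.

\begin{lemma}[Stable Chebyshev steps]\label{lem:cheb}
There is a sequence $\gamma_0,\gamma_1,\dots$ such that the product $\pi(\lambda)$ of any $k\geq0$ consecutive factors $1-\gamma_r\lambda$ satisfies
\[
\max_{[0,1]}|\pi|\leq B,\qquad|\pi(1)|\geq B^{-1},\qquad\max_{[1/K,\,1-1/K]}|\pi|\leq B\,2^{-\lfloor k/m\rfloor}.
\]
\end{lemma}

\begin{lemma}[Prescribed averages]\label{lem:program}
Let $4\leq\ell\leq K$, and let $z_{s,t}\in[0,1]$ be given for $0\leq s<t\leq\ell$. There is a random vector $(\alpha_0,\dots,\alpha_{\ell-1})$ for which the polynomials $q_{s,t}(\lambda)=\prod_{s\leq r<t}(1-\alpha_r\lambda)$ satisfy $\mathbb E\,q_{s,t}(1)=z_{s,t}$ and, in every outcome,
\[
\max_{[0,1]}|q_{s,t}|\leq K^{21},\qquad\max_{[1/K,\,1-1/K]}|q_{0,\ell}|\leq K^{21}2^{-\ell/m}.
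\]
\end{lemma}

\begin{proof}
Draw a pair $0\leq a\leq b<\ell$ uniformly among the $\nu=\ell(\ell+1)/2\leq K^2$ possibilities, and an independent uniform sign $\sigma$. With numbers $R_{ab}$ to be chosen, define up to four special steps:
\begin{itemize}
\item set $\alpha_{a-1}=1$ and $\alpha_{b+1}=1$, whenever these indices are in range;
\item if $a<b$, set $1-\alpha_a=\sigma$ and $1-\alpha_b=\sigma R_{ab}$;
\item if $a=b$, set $1-\alpha_a=R_{aa}$.
\end{itemize}
Fill the remaining positions from left to right with $\gamma_0,\gamma_1,\dots$.

Fix $(a,b)$ and an index interval $J=\{s,\dots,t-1\}$, and average $q_{s,t}(1)$ over $\sigma$. If $J$ contains $a-1$ or $b+1$, the product vanishes. Otherwise $J$ is either disjoint from $\{a,\dots,b\}$ or contained in it, and there are three cases.
\begin{itemize}
\item If $J$ contains neither $a$ nor $b$, the product consists of consecutive Chebyshev factors. It has modulus at most $B$ and involves none of the numbers $R_{ab}$.
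\item If $a<b$ and $J$ contains exactly one of $a$ and $b$, the average is zero.
\item If $J=\{a,\dots,b\}$, the product is $R_{ab}\pi_{ab}$. Here $\pi_{ab}$ is the product of the Chebyshev factors strictly between $a$ and $b$, so $|\pi_{ab}|\geq1/B$.
\end{itemize}
Consequently
\[
\mathbb E\,q_{s,t}(1)=\nu^{-1}R_{s,t-1}\,\pi_{s,t-1}+c_{s,t},
\]
where $|c_{s,t}|\leq B$ and $c_{s,t}$ does not depend on any $R_{ab}$. Each equation $\mathbb E\,q_{s,t}(1)=z_{s,t}$ thus has its own unknown, and the solution satisfies $|R_{ab}|\leq2K^2B^2$.

On $[0,1]$, a special factor $1-\alpha\lambda$ has modulus at most $\max\{1,|1-\alpha|\}$. The special factors together therefore contribute at most $2K^2B^2$. The other factors of $q_{s,t}$ are consecutive Chebyshev factors, and $q_{0,\ell}$ has at least $\ell-4$ of them. Both bounds follow from Lemma~\ref{lem:cheb}, since $2^{-\lfloor(\ell-4)/m\rfloor}\leq4\cdot2^{-\ell/m}$ and $8K^2B^3\leq K^{21}$.
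\end{proof}

\subsection{The kernels}

Put $p=24$, $\ell=\lceil80\sqrt K\log K\rceil$, $L=p+\ell\leq K$ and $\theta=K^{-1/2}$. Given $x^0$ and input vectors $d^0,d^1,\dots$, define a reference sequence by $\bar x^0=x^0$ and $\bar x^{t+1}=-d^t$ for $t<p$. Then set $u^p=v^p=\bar x^p$ and, for $t\geq p$,
\begin{equation}\label{eq:ref}
u^{t+1}=\Bigl(1-\frac1K\Bigr)\bar x^t-\frac{d^t}K,\qquad v^{t+1}=(1-\theta)v^t-\theta d^t,\qquad\bar x^{t+1}=\frac{u^{t+1}+\theta v^{t+1}}{1+\theta}.
\end{equation}
This is the NAG step \eqref{eq:nag} with $\bar x^t+d^t$ in place of the gradient.

Each $\bar x^t$ is a convex combination of $x^0,-d^0,\dots,-d^{t-1}$, with weights that do not depend on these vectors. Let $z_{s,t}\in[0,1]$ be the total weight of $x^0,-d^0,\dots,-d^{s-1}$ in $\bar x^t$. Then $z_{t,t}=1$, and $z_{s,t}=0$ for $s<\min\{p,t\}$. Hence
\begin{equation}\label{eq:refsum}
\bar x^t=-\sum_{s<t}(z_{s+1,t}-z_{s,t})\,d^s\qquad(t\geq1).
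\end{equation}

For convolutions $G_r$ and $C$, all of which commute, write
\[
U_t=\prod_{r<t}(I-G_rC),\qquad\Gamma_{s,t}=G_s\prod_{s<r<t}(I-G_rC).
\]

\begin{lemma}\label{lem:kernels}
There are convolutions $G_0,\dots,G_{L-1}$ such that, for every $C$ in Definition~\ref{def:class}, all $0\leq s<t\leq L$ and all $x$,
\begin{gather}
\|U_t\|\leq K^{21},\qquad\|\Gamma_{s,t}\|\leq K^{43},\qquad\|U_L\|\leq K^{-3},\label{eq:k1}\\
\|U_tx\|_\infty\leq K^{-100}\|x\|,\qquad\|\Gamma_{s,t}-(z_{s+1,t}-z_{s,t})I\|_{\max}\leq K^{-100}.\label{eq:k2}
\end{gather}
\end{lemma}

\begin{proof}
Take $G_t=I$ for $t<p$. For each pair of frequencies $\{j,-j\}$, draw $(\widehat G_p(j),\dots,\widehat G_{L-1}(j))$ independently from Lemma~\ref{lem:program}, applied to the array $(z_{s,t})_{p\leq s<t\leq L}$.

Every partial product of the factors $1-\widehat G_r(j)\lambda$ is then bounded by $K^{21}$ on $[0,1]$. In particular $\|G_s\|\leq1+K^{21}$, which gives the first two bounds in \eqref{eq:k1}. The symbol of $U_L$ has the form $(1-\lambda)^pq_{0,\ell}(\lambda)$, with $\lambda=\widehat C(j)\geq1/K$. Its modulus is at most $K^{21}2^{-\ell/m}\leq K^{-3}$ if $\lambda\leq1-1/K$, and at most $K^{21-p}=K^{-3}$ otherwise.

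For $t\geq1$ we have $|\widehat U_t(j)|\leq K^{21}(1-\widehat C(j))$. Since $\sum_j(1-\widehat C(j))^2\leq K^5$, the first bound in \eqref{eq:k2} follows from \eqref{eq:conv}.

Only the last bound depends on the draw. Let $W_{s,t}=\prod_{s\leq r<t}(I-G_r)$, so that $\mathbb E\,W_{s,t}=z_{s,t}I$ for all $s\leq t$. Each entry of $W_{s,t}$ is a sum of at most $n$ independent terms of modulus at most $2K^{21}/n$. By Hoeffding's inequality, it deviates from its mean by more than $n^{-1/3}$ with probability at most $2\exp(-n^{1/3}/(8K^{42}))$. A union bound gives an outcome with $\|W_{s,t}-z_{s,t}I\|_{\max}\leq n^{-1/3}$ for all $s\leq t$. Fix this outcome, which does not depend on $C$.

For $C=I$ we have $\Gamma_{s,t}=W_{s+1,t}-W_{s,t}$. For general $C$, the symbol of $\Gamma_{s,t}$ at $j$ is a polynomial of degree at most $K$, bounded by $K^{43}$ on $[0,1]$, evaluated at $\widehat C(j)$. By Markov's inequality it differs from its value at $1$ by at most $2K^{45}(1-\widehat C(j))$. So \eqref{eq:conv} bounds the last quantity in \eqref{eq:k2} by $2n^{-1/3}+2K^{50}/n\leq K^{-100}$.
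\end{proof}

\subsection{Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Use the kernels of Lemma~\ref{lem:kernels}, followed by $G_L=I$, so that $T=L+1$. The class and the iteration are unchanged when $f$ is replaced by $c^{-2}f(x^*+c\,\cdot)$. We may therefore assume $x^*=0$ and $\|x^0\|=1$. Then
\[
\nabla f(x)=Cx+d(x)+e(x),\qquad d(x)=\nabla\cS(x)-\nabla\cS(0),\qquad e(x)=\nabla\cE(x)-\nabla\cE(0).
\]
Definition~\ref{def:class} gives
\[
\|d(x)\|\leq(K-1)\|x\|,\qquad\|d(x)-d(x')\|_1\leq K^5\|x-x'\|_\infty,\qquad\|e(x)\|\leq K^{-150}\|x\|.
\]
With $d^s=d(x^s)$ and $e^s=e(x^s)$, the iterates are
\begin{equation}\label{eq:duhamel}
x^t=U_tx^0-\sum_{s<t}\Gamma_{s,t}(d^s+e^s).
\end{equation}
Let $\bar x^t$ be the reference sequence driven by these same vectors $d^s$. We claim that, for $t\leq L$,
\begin{equation}\label{eq:ind}
\|\bar x^t\|\leq K^{25},\qquad\|x^t-\bar x^t\|_\infty\leq K^{-11},\qquad\|x^t\|\leq K^{80}.
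\end{equation}
This is clear for $t=0$. Whenever it holds at an index $s$, we have
\begin{equation}\label{eq:cons}
\|d^s-d(\bar x^s)\|\leq K^{-6},\qquad\|d^s\|_1\leq K^{31},\qquad\|e^s\|\leq K^{-70}.
\end{equation}
Assume \eqref{eq:ind} at all indices $s<t$.

\emph{The reference sequence.} For $s<\min\{p,t\}$ we have $\|\bar x^{s+1}\|\leq(K-1)\|\bar x^s\|+1$, and hence $\|\bar x^{s+1}\|\leq K^{s+1}$. This proves the first bound in \eqref{eq:ind} if $t\leq p$.

For $t>p$, let $h$ be the function with $h(0)=0$ and $\nabla h(x)=x+d(x)$. It is $K$-smooth and $1$-strongly convex, with minimizer $0$. Put $V_s=(2h(u^s)+\|v^s\|^2)^{1/2}$, so that $\|\bar x^s\|\leq V_s$ and $V_p\leq\sqrt{K+1}\,K^{24}$. By \eqref{eq:cons}, the step \eqref{eq:ref} differs from an exact NAG step on $h$ by at most $K^{-7}$ in $u$ and $\theta K^{-6}$ in $v$. The function $\sqrt{2h}$ is $\sqrt K$-Lipschitz, because $\|\nabla h\|^2\leq2Kh$. Thus \eqref{eq:nagpot} gives $V_{s+1}\leq\sqrt{1-\theta}\,V_s+K^{-6}$, and
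\begin{equation}\label{eq:refdecay}
\|\bar x^t\|\leq\sqrt{K+1}\,K^{24}\ee^{-\theta(t-p)/2}+K^{-5}\leq K^{25}.
\end{equation}

\emph{The true sequence.} From \eqref{eq:refsum}, \eqref{eq:duhamel}, \eqref{eq:cons} and Lemma~\ref{lem:kernels},
\begin{align*}
\|x^t-\bar x^t\|_\infty&\leq K^{-100}+K\bigl(K^{-100}K^{31}+K^{43}K^{-70}\bigr)\leq K^{-11},\\
\|x^t\|&\leq K^{21}+K\cdot K^{43}\bigl(K^{31}+K^{-70}\bigr)\leq K^{80}.
\end{align*}
This completes the induction.

\emph{The last step.} The iterate $x^L$ is small at every pixel but may still have a large Euclidean norm. The step $G_L=I$ removes the large part, since
\[
x^{L+1}=(I-C)x^L-d^L-e^L .
\]
By \eqref{eq:refdecay} and the choice of $\ell$, we have $\|\bar x^L\|\leq2K^{-5}$. Hence $\|d^L\|+\|e^L\|\leq3K^{-4}$ by \eqref{eq:cons}. Next, \eqref{eq:conv} gives $\|(I-C)d^s\|\leq K^{-100}\|d^s\|_1$. As $I-C$ commutes with $\Gamma_{s,t}$ and has norm at most one, \eqref{eq:duhamel} yields
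\[
\|(I-C)x^L\|\leq K^{-3}+K^{44}\bigl(K^{-69}+K^{-70}\bigr).
\]
Therefore $\|x^{L+1}\|\leq K^{-2}$. The ratio of the smoothness and strong convexity constants of $f$ is at most $2K^2$, so the relative gap is at most $2K^2K^{-4}\leq K^{-1}$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

This section proves parts (b) and (c) of Theorem~\ref{thm:main}.

\subsection{Fixed preconditioners}\label{sec:fixed}

The estimate \eqref{eq:kappa} does not imply (b), since a preconditioner might cluster the spectrum without reducing its range. We must find one Hessian for which $PQ$ has badly placed eigenvalues. Fix $P\succ0$ and $1\leq T<K^2$.

For $0<\lambda_0<\dots<\lambda_T$, let $l_i=\prod_{j\neq i}\lambda_j/(\lambda_j-\lambda_i)$. Lagrange interpolation gives $q(0)=\sum_il_iq(\lambda_i)$ for every $q$ of degree at most $T$, and so
\[
\beta:=\min_{q\in\cP_T}\max_i|q(\lambda_i)|=\Bigl(\sum_i|l_i|\Bigr)^{-1}.
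\]
Suppose that the $\lambda_i$ are eigenvalues of $PQ$, with $Q$-orthonormal eigenvectors $u_i$. Take $f=\frac12\|x\|_Q^2$ and $x^0=\sum_i|l_i|^{1/2}u_i$. For every $q\in\cP_T$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:start}
\|q(PQ)x^0\|_Q^2=\sum_i|l_i|\,q(\lambda_i)^2\geq\beta=\beta^2\|x^0\|_Q^2 .
\end{equation}
It thus suffices to find $Q\in\cQ_K$ and eigenvalues of $PQ$ with $\beta^2\geq\frac12\ee^{-8T/K}$.

If $P$ has $T+1$ eigenvalues with consecutive ratios at least $10$, then $Q=I$ works. Indeed, $|l_i|\leq9^{-i}\prod_{k\geq1}(1-10^{-k})^{-1}\leq\frac98\,9^{-i}$, so $\beta^2\geq(8/9)^4>\frac12$.

Otherwise, the spectrum of $P$ is covered by $T$ intervals $[a,10a)$. Put $\epsilon=K^{-160}$ and $J=(T+1)^2\leq K^4$. Partition the spectrum into at most $3T/\epsilon$ cells, each contained in an interval $[a,(1+\epsilon)a]$. Counting with multiplicity, call an eigenvalue \emph{heavy} if its cell contains more than $3J$ eigenvalues, and \emph{light} otherwise. At most $9K^6/\epsilon$ eigenvalues are light. Let $\mu_1,\dots,\mu_{n'}$ be the heavy ones, let $\delta=2/K$, and define
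\[
\chi(z)=\frac1{n'}\sum_{k=1}^{n'}\frac{\mu_k}{\mu_k-z},\qquad
\Sigma=\bigl\{z\in\mathbb C:\ \chi(z)\in(-\infty,-\delta]\cup[1+\delta,\infty)\cup\{\infty\}\bigr\}.
\]
The function $\chi$ is nonreal off the real axis, takes values in $(0,1]$ for $z\leq0$, and vanishes at infinity. Hence $\Sigma$ is a compact subset of $(0,\infty)$, and it contains an interval around each pole.

A stiff pixel can create an eigenvalue where $\chi\leq-\delta$, and an attenuated frequency can create one where $\chi\geq1+\delta$. Appendix~\ref{app:place} proves that this can be done at several points at once.

\begin{lemma}[Placing eigenvalues]\label{lem:place}
For any $\lambda_0,\dots,\lambda_T\in\Sigma$, there is $Q\in\cQ_K$ such that every $\lambda_i$ is an eigenvalue of $PQ$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
On the plane slit along $(-\infty,-\delta]$ and $[1+\delta,\infty)$, define
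\[
\zeta(w)=\sqrt{\frac{w+\delta}{1+\delta-w}},\qquad\Psi(w)=\frac{\zeta(w)-\zeta(0)}{\zeta(w)+\zeta(0)},
\]
with the principal square root. Then $\Psi$ is holomorphic, with $|\Psi|<1$, $\Psi(0)=0$ and $\Psi(1)=1/(1+2\delta)$.

Let $q\in\cP_T$. Since $\chi(z)=O(1/z)$ at infinity, the function $q(z)\Psi(\chi(z))^T$ is holomorphic on the complement of $\Sigma$ in the Riemann sphere. As $\chi(0)=1$, the maximum principle at $z=0$ gives
\[
\max_\Sigma|q|\geq(1+2\delta)^{-T}\geq\ee^{-4T/K}.
\]
By the alternation theorem, some $T+1$ points of $\Sigma$ have $\beta\geq\ee^{-4T/K}$. Lemma~\ref{lem:place} and \eqref{eq:start} finish the proof.
\end{proof}

\subsection{Greedy training}\label{sec:greedy}

We construct a training set on which a short scalar gradient step is optimal among all pairs of matrices. The contributions of the frequencies and of the pixels to the optimality conditions cancel exactly.

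\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Put $\alpha=7/K$, $r=1-\alpha/K$ and $\omega=\ee^{2\pi\ii/3}$, and identify $\R^2$ with $\mathbb C$.

\emph{A planar function.} With $\xi=\ee^{-\pi\ii/4}$, let
\[
\psi(z)=\min_{w\in\mathbb C}\Bigl\{\frac12\Bigl(\max_{k=0,1,2}\langle\omega^k\xi,w\rangle\Bigr)^2+|z-w|^2\Bigr\}.
\]
The inner maximum is nonnegative, so $\psi$ is the Moreau envelope of a convex function. It is convex and $2$-smooth. It is also positively homogeneous of degree two and invariant under multiplication by $\omega$.

For $z=1$ the minimizer is $w=(5+\ii)/6$. Indeed, this point makes an angle less than $\pi/3$ with $\xi$, so only $k=0$ is active, and $2(1-w)=\langle\xi,w\rangle\xi$. Hence $\nabla\psi(1)=(1-\ii)/3$. Define
\[
\phi(z)=\frac a2|z|^2+b\,\psi(z),\qquad\alpha a=1+\frac{(1-\sqrt3)\,r}2,\qquad\alpha b=\frac{3\sqrt3\,r}2 .
\]
Then $1\leq a$ and $a+2b\leq K$. Moreover $\alpha\nabla\phi(1)=1-r\omega$. By homogeneity and symmetry, a gradient step of size $\alpha$ maps $z$ to $r\omega z$ whenever $z$ is a positive multiple of a power of $\omega$. On the reflected function $\phi(\bar z)$, it maps such a $z$ to $r\bar\omega z$.

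\emph{The training set.} Split the pixels into $n/2$ pairs, and write $z$ for the two coordinates in a pair. For each pair, take $C=I$ and the two regularizers $\phi(z)-\frac12|z|^2$ and $\phi(\bar z)-\frac12|z|^2$. Start each of them at $z=1$, $\omega$ and $\omega^2$, with all other coordinates zero. This gives $3n$ problems.

Next, choose an orthonormal basis of each Fourier block $V$. For each basis vector $u$, take $C=I-(1-K^{-1})\Pi_V$ and $\cS=0$, and start at $K\gamma u$, where $\gamma^2=\frac32|\nabla\phi(1)|^2$. A gradient step of size $\alpha$ multiplies this iterate by $r$.

In all $4n$ problems we take $y=0$ and $\cE=0$. They belong to $\cF_K$, and gradient descent with step $\alpha$ multiplies each gap by $r^2$ per iteration.

\emph{Optimality.} Let $g_k^t$ be the gradients along these trajectories. For a unit vector in the plane, the outer products of its three rotations sum to $\frac32I$. A rotation and its inverse sum to twice the cosine of the angle times $I$. The pixel problems therefore contribute $3r^{2t+j}|\nabla\phi(1)|^2\cos(2\pi j/3)\,I$ to $\sum_kg_k^{t+j}(g_k^t)^\top$, and the Fourier problems contribute $r^{2t+j}\gamma^2I$. By the choice of $\gamma$,
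\begin{equation}\label{eq:orth}
\sum_kg_k^{t+j}(g_k^t)^\top=0\qquad(j=1,2).
\end{equation}

Suppose that greedy training has followed gradient descent up to iteration $t$. At $(G,H)=(\alpha I,0)$, the gradients of the objective in \eqref{eq:greedy} with respect to $G$ and $H$ are
\[
-\frac1N\sum_kg_k^{t+1}(g_k^t)^\top\qquad\text{and}\qquad\frac1N\sum_kg_k^{t+1}(x_k^t-x_k^{t-1})^\top .
\]
Both vanish by \eqref{eq:orth}, because $x_k^t-x_k^{t-1}$ equals $-\alpha g_k^{t-1}$ for $t\geq1$ and zero for $t=0$. By convexity, $(\alpha I,0)$ is optimal among all pairs of matrices. By strong convexity of the $f_k$, all optimal pairs produce the same iterates. Induction gives $F_t=r^{2t}F_0$.
\end{proof}

\section{Conclusions}

On classes with a convex Hessian set, greedy training is within a fourth power of every learned method, and NAG with one fixed preconditioner is within a square. Both exponents are sharp. Sharpness comes from a capability of the convolutional parametrization that a one-step loss need not reward: by varying its steps across frequencies, it can run different accelerated methods on pixels and on frequencies at once. The best fixed preconditioner is therefore not, in general, the limit of what a predetermined method can achieve.

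These are worst-case results. The class $\cF_K$ was designed to attain the bound, and its dimension is a large power of $\kappa$. Our kernels are constructed rather than trained, and the iterates may grow by a polynomial factor within each block. We do not claim that the mechanism is at work in the experiments of \cite{FGE}. It remains open whether it appears at practical image sizes, and whether a tractable training loss can find it.

\appendix

\section{Proofs for Section~\ref{sec:conv}}\label{app:cheb}

\begin{proof}[Proof of Lemma~\ref{lem:cheb}]
For $|c|<1$ we have $\Ch_{2d}-c=2(\Ch_d-c')(\Ch_d+c')$, where $c'=\sqrt{(1+c)/2}\in(0,1)$. Applying this recursively to $\Ch_m$ orders its zeros $\rho_0,\dots,\rho_{m-1}$ so that every dyadic block of $d$ indices lists the zeros of some $\Ch_d-c$ with $|c|<1$. Extend the ordering periodically.

Let $z_*>1$ solve $\Ch_m(z_*)=2$. Since $\Ch_m$ is convex on $[1,\infty)$ and $\Ch_m'(1)=m^2\geq K$, we have $z_*\leq1+1/K$. Put $\gamma_r=2z_*/(z_*-\rho_r)$ and $z=z_*(1-2\lambda)$. Then
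\[
1-\gamma_r\lambda=\frac{z-\rho_r}{z_*-\rho_r}.
\]
Any $m$ consecutive factors have product $\Ch_m(z)/2$. Its modulus is at most $1$ for $\lambda\in[0,1]$ and equals $1$ at $\lambda=1$. It is at most $1/2$ for $\lambda\in[1/K,1-1/K]$, where $|z|\leq1$.

It remains to prove the first two bounds for a run of $k$ indices with $0<k<m$. Let $w(z)=\prod2(z-\rho_r)$ over the run, so that $\pi(\lambda)=w(z)/w(z_*)$. The run is a disjoint union of at most $2\log_2m$ dyadic blocks. Each block contributes a factor $2(\Ch_d(z)-c)$, which has modulus at most $6$ for $|z|\leq z_*$. Hence $|w|\leq m^6$ on this interval.

The same bound holds for the next $m-k$ indices. The product over both runs is $2\Ch_m(z)$, which has modulus $4$ at $\pm z_*$. Thus $|w(\pm z_*)|\geq m^{-6}$. It follows that $|\pi|\leq m^{12}$ on $[0,1]$ and $|\pi(1)|\geq m^{-12}$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:place}

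We keep the notation of Section~\ref{sec:fixed}. Call a pair $(V,c)$ \emph{admissible} if $V$ is a pixel block and $0\leq c\leq K-1$, or $V$ is a Fourier block and $-(1-1/K)\leq c\leq0$, or $V=\{0\}$ and $c=0$. We first create one approximate eigenvector away from a given subspace.

\begin{lemma}\label{lem:one}
Let $\lambda\in\Sigma$, and let $Y$ be a subspace of dimension at most $3J$. There are an admissible pair $(V,c)$ and a unit vector $w$ with
\[
\|(I+c\Pi_V-\lambda P^{-1})w\|\leq K\epsilon,\qquad\|\Pi_Yw\|\leq K\epsilon,\qquad\|\Pi_Y\Pi_V\|\leq\epsilon .
\]
\end{lemma}

\begin{proof}
Suppose first that $|1-\lambda/\mu_k|\leq\epsilon$ for some heavy $\mu_k$. Then $|1-\lambda/\mu|\leq3\epsilon$ for all eigenvalues $\mu$ in the same cell. Their eigenvectors span a space of dimension greater than $3J$. Take $w\perp Y$ in that space, and $V=\{0\}$.

Otherwise, let $\Pi$ project onto the light eigenvectors. Let $R$ equal $(I-\lambda P^{-1})^{-1}$ on the heavy eigenvectors and zero on the light ones. Then
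\[
\|R\|\leq1/\epsilon,\qquad\tr R=n'\chi(\lambda),\qquad(I-\lambda P^{-1})R=I-\Pi .
\]
Decompose $\R^n$ into pixel blocks if $\chi(\lambda)\leq-\delta$, and into Fourier blocks if $\chi(\lambda)\geq1+\delta$. Call a block \emph{good} if each of $\Pi_Y$, $\Pi_YR$ and $\Pi$ has norm at most $\epsilon$ on it.

The squared Frobenius norms of these three matrices sum to at most $3J+3J/\epsilon^2+9K^6/\epsilon\leq K^5/\epsilon^2$. The blocks that are not good therefore have total dimension at most $2K^5\epsilon^{-4}$. The same number bounds $n-n'$. Consequently, the trace of $R$ over the good blocks, divided by their total dimension, differs from $\chi(\lambda)$ by at most $8K^5\epsilon^{-5}/n\leq1/(2K)$.

So there are a good block $V$ and a unit vector $v\in V$ with $\Pi_VRv=\gamma v$, where $\gamma\leq-3/(2K)$ in the pixel case and $\gamma\geq1+3/(2K)$ in the Fourier case. In both cases $c=-1/\gamma$ is admissible, and
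\[
(I+c\Pi_V-\lambda P^{-1})Rv=-\Pi v .
\]
Since $\|Rv\|\geq|\gamma|\geq1/K$, the vector $w=Rv/\|Rv\|$ has the required properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:place}]
List each $\lambda_i$ exactly $T+1$ times, giving $\lambda^{(1)},\dots,\lambda^{(J)}$. Apply Lemma~\ref{lem:one} to these in turn to obtain $(V_j,c_j,w_j)$, each time with $Y$ spanned by the earlier $V_j$ and $w_j$. Put
\[
Q'=I+\sum_jc_j\Pi_{V_j}.
\]
The nonzero blocks $V_j$ are distinct, because $\|\Pi_Y\Pi_V\|<1$. Hence $Q'=C+D$, with $\tr(I-C)\leq2J$ and $\sum|D_{ab}|\leq JK$, lies in $\cQ_K$ with $E=0$. In particular $K^{-1}I\preceq Q'\preceq KI$.

For $j\neq j'$, both $|\langle w_j,w_{j'}\rangle|$ and $\|\Pi_{V_{j'}}w_j\|$ are at most $K\epsilon$. Therefore
\[
\|(Q'-\lambda^{(j)}P^{-1})w_j\|\leq K\epsilon+JK^2\epsilon\leq2K^6\epsilon .
\]
Fix $i$. The $T+1\leq K^2$ vectors $w_j$ that belong to $\lambda_i$ have Gram matrix at least $I/4$. On their span, it follows that $\|(Q'-\lambda_iP^{-1})w\|\leq4K^7\epsilon\|w\|$.

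Let $S=(Q')^{1/2}$ and $X=S^{-1}P^{-1}S^{-1}$. Then $\|(I-\lambda_iX)u\|\leq4K^8\epsilon\|u\|$ on a subspace of dimension $T+1$. By the min--max principle, $X$ has at least $T+1$ eigenvalues $\xi$, counted with multiplicity, for which $|1-\lambda_i\xi|\leq4K^8\epsilon$. From one orthonormal eigenbasis of $X$ we can thus choose distinct vectors $u_0,\dots,u_T$ whose eigenvalues satisfy $|1-\lambda_i\xi_i|\leq4K^8\epsilon$. Define
\[
Q=S\Bigl(I+\sum_{i=0}^T(\lambda_i\xi_i-1)\,u_iu_i^\top\Bigr)S .
\]
Then $(Q-\lambda_iP^{-1})S^{-1}u_i=0$, so each $\lambda_i$ is an eigenvalue of $PQ$. Finally, $\|Q-Q'\|\leq4K^9\epsilon\leq K^{-150}$, so $Q\in\cQ_K$.
\end{proof}

\end{document}
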